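# A Short Proof of Super-Activation with Passive Environment Assistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karumanchi, Mancini, Winter and Yang found two-qubit unitaries whose quantum capacity is zero when a helper prepares the environment qubits in a product state, but positive when she entangles them with each other or with the receiver. Their argument combines a spectral criterion for symmetric extendibility with numerically computed entropies. We give a short proof that uses neither and covers all of their examples. The zero capacity comes from an explicit anti-degrading map. The gain from entangled environments comes from a one-line identity for two copies of the gate acting on Bell states. As a by-product, a two-qubit unitary has zero capacity with an unrestricted helper exactly when it is locally equivalent to SWAP times a diagonal unitary. In particular, this capacity is positive for $\sqrt{\mathrm{SWAP}}$.

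## I. Introduction

The noise in a quantum channel comes from an interaction with an environment, so a party with access to the environment may be able to reduce it. She can measure the environment afterwards and report the outcome [8], [19]. Alternatively, she can choose its initial state and do nothing more. Karumanchi, Mancini, Winter and Yang [9] introduced the capacities of this second, *passive* model.

Their main result, announced in their abstract, is that entanglement matters to a passive helper. There are two-qubit gates for which product states of the environment give zero quantum capacity, while states entangled across channel uses give positive capacity. Entanglement between helper and receiver can have the same effect.

In [9], the gates of zero product-state capacity are located with the criterion of Myhr and Lütkenhaus [15], whose proof goes through a classification of pure symmetric extensions. The capacity is then evaluated using the structure of qubit channels [20] (see also [5]) and an additivity theorem [7]. Positivity for two copies of one gate is read off from numerical plots. We know of no later proof of the result.

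Here we replace both halves by direct calculations. For the first, the orthogonal complement of the Stinespring range supplies the Kraus operators of an anti-degrading map. For the second, two copies of the gate act on a pair of distinct Bell states as a partial exchange, which leaves only two probability vectors of length three to compare. Besides standard entropy and eigenvalue inequalities, the proof uses only the direct part of the quantum coding theorem.

Several ideas are borrowed. The choice of a Bell state for the helper, and the use of one gate to carry entanglement to the receiver, are from [9]. The link between anti-degradability and symmetric extensions is in [15]. Detecting positive coherent information through a term $\epsilon\log(1/\epsilon)$ is the method of Leung and Watrous [13], Siddhu [17], and Singh and Datta [18].

Section II recalls the model. Section III states the theorem and treats the product-state helper. The separation is complete at the end of Section IV-A. Sections IV-B and V deal with pairs of different gates and with entanglement between helper and receiver. The Appendix, which the main theorem does not need, determines the two-qubit gates of zero capacity. The other topics of [9], such as jamming and continuity, are not treated.

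## II. Assisted capacities

All spaces are finite dimensional and logarithms are binary. We write $\psi$ for $|\psi\rangle\langle\psi|$, and $\Phi$ for the standard maximally entangled state.

Let $V:A\otimes E\to B\otimes F$ be an isometry. Alice controls $A$, the helper Helen controls $E$, Bob receives $B$, and $F$ is lost to Eve. A state $\eta$ of $E$ gives the channels
$$\mathcal N_\eta(\rho)=\operatorname{Tr}_F V(\rho\otimes\eta)V^\dagger,\qquad \widetilde{\mathcal N}_\eta(\rho)=\operatorname{Tr}_B V(\rho\otimes\eta)V^\dagger .$$
For pure $\eta$ they are complementary, and $\mathcal N_\eta$ is *anti-degradable* if $\mathcal N_\eta=\mathcal D\circ\widetilde{\mathcal N}_\eta$ for some channel $\mathcal D$. If Helen and Bob share a state $\kappa^{EH}$, we get in the same way a channel $\mathcal N_\kappa$ from $A$ to $BH$.

**Definition 1 ([9]).** A code for $n$ uses of $V$ consists of an encoding of a $d$-dimensional system into $A^n$, a state of $E^n$, and a decoding of $B^n$. Its rate is $\frac1n\log d$. Its fidelity $\mathsf F$ is the overlap with $\Phi$ after half of $\Phi$ has been transmitted. The supremum of the rates attainable with $\mathsf F\to1$ is $Q_H(V)$. It is $Q_{H\otimes}(V)$ if the state of $E^n$ must be fully separable, and $Q_{EH}(V)$ if $E^n$ may be entangled with a system that Bob uses in decoding.

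The coherent information of a channel $\mathcal M$ with complement $\widetilde{\mathcal M}$ is
$$I_c(\rho;\mathcal M)=S(\mathcal M(\rho))-S(\widetilde{\mathcal M}(\rho)).$$
The coding theorem [14], [16], [6] says that every rate below $I_c(\rho;\mathcal M)$ is achievable over independent uses of $\mathcal M$. Letting Helen repeat one state gives
$$Q_{H\otimes}(V)\ge I_c(\rho;\mathcal N_\eta),\qquad Q_{EH}(V)\ge I_c(\rho;\mathcal N_\kappa). \tag{1}$$
Grouping the uses into blocks gives $Q_H(V)\ge\frac1nQ_{H\otimes}(V^{\otimes n})$.

**Remark 2.** The regularized formulas of [9] say that each of the three capacities is the supremum of $\frac1nI_c$ over block lengths, inputs and admissible helper states. We do not need them, but the standard argument [1] is brief. Achievability is the coding theorem for the block channel. Conversely, twirling and convexity show that the final state of a code has coherent information at least
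$$\log d-H_2(\mathsf F)-(1-\mathsf F)\log(d^2-1)\ \ge\ (2\mathsf F-1)\log d-1,$$
where $H_2$ is the binary entropy. By data processing and convexity, this is at most the maximal $I_c$ of the block channel.

## III. Two-qubit unitaries

For $k=x,y,z$, put $P_k=\sigma_k\otimes\sigma_k$. These are commuting real symmetric matrices. Consider the gates
$$U=U(\alpha)=\exp\Big(-\frac i2\sum_k\alpha_kP_k\Big),\qquad \frac\pi2\ge\alpha_x\ge\alpha_y\ge\alpha_z\ge0, \tag{2}$$
and write $c_k=\cos\alpha_k$, $s_k=\sin\alpha_k$. Every two-qubit unitary has this form up to local unitaries and complex conjugation [11], neither of which changes its capacities. All gates (2) commute with SWAP. Ignoring global phases, we write $\mathrm{SWAP}^\gamma=U(\frac{\gamma\pi}2,\frac{\gamma\pi}2,\frac{\gamma\pi}2)$.

Let $\mathfrak A$ be the set of gates (2) with $\alpha_y+\alpha_z\ge\frac\pi2$.

**Theorem 3.** *Let $U$ be as in (2).*

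*(a) $Q_{H\otimes}(U)=0$ if and only if $U\in\mathfrak A$. In that case $\mathcal N_\eta$ is anti-degradable for every pure $\eta$.*

*(b) If $\alpha_z<\frac\pi4$ and $0<\alpha_y<\frac\pi2$, then $Q_H(U)\ge\frac12Q_{H\otimes}(U\otimes U)>0$.*

*(c) If $U\in\mathfrak A$ and $U\ne\sqrt{\mathrm{SWAP}}$, then $Q_{H\otimes}(U\otimes\sqrt{\mathrm{SWAP}})>0$.*

*(d) If $\alpha_y<\frac\pi2$, then $Q_{EH}(U)>0$, and $Q_{H\otimes}(U\otimes W)>0$ for every $W=U(\frac\pi2,\frac\pi2,\beta)$.*

Parts (a) and (b) give the separation
$$Q_H(U)>Q_{H\otimes}(U)=0$$
on a three-dimensional region of gates. The families B-1 and B-2 of [9] have $\alpha_y=(1+t)\frac\pi4$ and $\alpha_z=(1-t)\frac\pi4$, so they lie in this region for all $0<t<1$. Part (c) contains Example A-3 of [9] and its extension to all of $\mathfrak A\setminus\{\sqrt{\mathrm{SWAP}}\}$, which was observed there numerically. Part (d) contains the remaining Examples A-1, A-2, E-1 and E-2.

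We begin with a test for anti-degradability. It works because symmetry of a $2\times2$ matrix is a single linear condition.

**Lemma 4.** *Let $U$ be any two-qubit unitary, and let $\eta,\eta^\perp$ be orthogonal pure states of $E$. If $\widetilde{\mathcal N}_{\eta^\perp}(\rho)=\mathbb 1/2$ for some state $\rho$, then $\mathcal N_\eta$ is anti-degradable.*

**Proof.** Identify a matrix $M$ with the vector $|M\rangle=\sum M_{bf}|b\rangle^B|f\rangle^F$. Its marginal on $F$ is $M^{\mathsf T}\overline M$, and $(\mathbb 1\otimes T)|M\rangle=|MT^{\mathsf T}\rangle$. Write
$$2\,U(\rho\otimes\eta^\perp)U^\dagger=\sum_j|K_j\rangle\langle K_j|,\qquad T_j=J\overline{K_j},\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
By hypothesis, $\sum_jT_j^\dagger T_j=\sum_jK_j^{\mathsf T}\overline{K_j}=\mathbb 1$. So the $T_j$ are Kraus operators of a channel $\mathcal D$.

Every output $|M\rangle=U|\psi\rangle|\eta\rangle$ is orthogonal to every $|K_j\rangle$, whence
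$$\operatorname{Tr}(JMT_j^{\mathsf T})=\operatorname{Tr}(JMK_j^\dagger J^{\mathsf T})=\operatorname{Tr}(K_j^\dagger M)=0 .$$
This says that $MT_j^{\mathsf T}$ is a symmetric matrix. Thus $(\mathrm{id}\otimes\mathcal D)(|M\rangle\langle M|)$ is supported on the symmetric subspace, and its two marginals agree. They are $\mathcal N_\eta(\psi)$ and $\mathcal D(\widetilde{\mathcal N}_\eta(\psi))$. ∎

**Proof of Theorem 3(a).** The operator $\mathbb 1\otimes\sigma_x$ commutes with $P_x$ and anticommutes with $P_y$ and $P_z$. Therefore
$$U^\dagger(\mathbb 1\otimes\sigma_x)U=(\mathbb 1\otimes\sigma_x)(c_y-is_yP_y)(c_z-is_zP_z).$$
Expanding, we see that if Alice's and Helen's states have Bloch vectors $r$ and $e$, then Eve's Bloch vector $f$ is given by
$$f_x=s_ys_z\,r_x+c_yc_z\,e_x+s_yc_z\,r_ye_z-c_ys_z\,r_ze_y \tag{3}$$
and its cyclic permutations. Bob's is obtained by exchanging $r$ and $e$.

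If $U\notin\mathfrak A$, take $r=0$ and $e=(1,0,0)$. Bob's Bloch vector has length $s_ys_z$, which is smaller than Eve's $c_yc_z$. So $I_c>0$, and (1) applies.

Now let $U\in\mathfrak A$, so that $c_jc_k\le s_js_k$ for all $j\ne k$. To apply Lemma 4 we need, for each unit vector $e$, a solution of $f=0$ with $|r|\le1$. If $\alpha_z=0$, then $c_x=c_y=0$ and $r=0$ will do. Otherwise, divide (3) by $s_ys_z$. The equation $f=0$ becomes
$$r+r\times v=-u,$$
where $v_x=e_xc_x/s_x$ and $u_x=e_xc_yc_z/(s_ys_z)$, and cyclically. Since $r\times v$ is perpendicular to $r$, the linear map $r\mapsto r+r\times v$ does not decrease lengths. Hence it is invertible, and the solution satisfies $|r|\le|u|\le|e|=1$. So $\mathcal N_\eta$ is anti-degradable for every pure $\eta$.

The no-cloning argument [3] finishes the proof. If Helen uses a pure product state, Eve can apply the anti-degrading maps and then Bob's decoder, and so attain the same fidelity as Bob. The two projectors $\Pi,\Pi'$ that test these fidelities share the reference system and satisfy $\Pi\Pi'\Pi=\Pi/d^2$. Hence $2\mathsf F\le\|\Pi+\Pi'\|=1+1/d$, and $\mathsf F\le\frac34$ whenever $d\ge2$. By linearity the bound holds for all fully separable helper states. ∎

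## IV. Super-activation

We now use two gates, one on $AE$ and one on $A'E'$. Throughout this section Helen prepares $\Phi^{EE'}$.

### A. Two copies of one unitary

Let $|\Phi_k\rangle=(\sigma_k\otimes\mathbb 1)|\Phi\rangle$, for $k=x,y,z$, be the three Bell states orthogonal to $|\Phi\rangle$.

**Proof of Theorem 3(b).** The operator $\sigma_k\otimes\mathbb 1$ commutes with $P_k$ and anticommutes with the other two $P_j$. So
$$U(\sigma_k\otimes\mathbb 1)U=(\sigma_k\otimes\mathbb 1)e^{-i\alpha_kP_k}=c_k\,\sigma_k\otimes\mathbb 1-is_k\,\mathbb 1\otimes\sigma_k .$$
The vector $|\Phi\rangle^{AA'}|\Phi\rangle^{EE'}$ is maximally entangled between $AE$ and $A'E'$. On it, $U$ acting on $A'E'$ has the same effect as $U^{\mathsf T}=U$ acting on $AE$. The identity above therefore says that $U\otimes U$ maps
$$|\Phi_k\rangle^{AA'}|\Phi\rangle^{EE'}\ \longmapsto\ c_k|\Phi_k\rangle^{BB'}|\Phi\rangle^{FF'}-is_k|\Phi\rangle^{BB'}|\Phi_k\rangle^{FF'}. \tag{4}$$

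Let Alice send $(1-\epsilon)\Phi_y+\epsilon\Phi_z$. By (4), both outputs are mixtures of $\Phi_y,\Phi_z,\Phi$, with weights
$$\begin{aligned}\text{Bob:}&\quad (1-\epsilon)c_y^2,\quad \epsilon c_z^2,\quad (1-\epsilon)s_y^2+\epsilon s_z^2,\\ \text{Eve:}&\quad (1-\epsilon)s_y^2,\quad \epsilon s_z^2,\quad (1-\epsilon)c_y^2+\epsilon c_z^2.\end{aligned}$$
At $\epsilon=0$ the entropies agree. The first and third weights are positive there, since $0<\alpha_y<\frac\pi2$, so their contributions change by $O(\epsilon)$. The middle weights give
$$I_c=(c_z^2-s_z^2)\,\epsilon\log\frac1\epsilon+O(\epsilon).$$
As $\alpha_z<\frac\pi4$, this is positive for small $\epsilon>0$. Now apply (1) to $U\otimes U$. ∎

Equation (4) is part of a multi-level amplitude damping channel [4], with $\Phi$ as the ground state. The condition $\alpha_z<\frac\pi4$ says that the level $\Phi_z$ reaches Bob more often than Eve.

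**Example 5.** Take $\alpha=(\frac\pi3,\frac\pi3,\frac\pi6)$ and $\epsilon=\frac14$. The weights are $(3,3,10)/16$ for Bob and $(9,1,6)/16$ for Eve. Hence
$$I_c=\frac1{16}\log\frac{2^6\,3^{18}}{10^{10}}>\frac1{16}.$$
This gate has $Q_{H\otimes}=0$ and $Q_H>\frac1{32}$.

### B. Two different unitaries

We keep the input state of [9] and replace the numerical evaluation by a concavity argument.

**Proof of Theorem 3(c).** Alice feeds $|0\rangle$ into $U$ and $\mathbb 1/2$ into $\sqrt{\mathrm{SWAP}}$. Since $U$ commutes with SWAP, the resulting channels $E\to B$ and $E\to F$ are $\widetilde{\mathcal N}_0$ and $\mathcal N_0$, where the subscript means $\eta=|0\rangle\langle0|$. By part (a), $\mathcal N_0=\mathcal D\circ\widetilde{\mathcal N}_0$. Moreover,
$$\Delta:=S(\widetilde{\mathcal N}_0(\mathbb 1/2))-S(\mathcal N_0(\mathbb 1/2))>0. \tag{5}$$
Indeed, the two Bloch vectors have lengths $c_xc_y$ and $s_xs_y$, and $\alpha_x+\alpha_y>\frac\pi2$ everywhere on $\mathfrak A$ except at $\sqrt{\mathrm{SWAP}}$.

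Let $\Lambda_p$ be the channel that multiplies Bloch vectors by $p\in[0,1]$. By (3), the channels $E'\to B'$ and $E'\to F'$ both equal $\Lambda_{1/2}$. So $I_c=g(\frac12)$, where
$$g(p)=S(\omega_p)-S\big((\mathcal D\otimes\mathrm{id})\omega_p\big),\qquad \omega_p=(\widetilde{\mathcal N}_0\otimes\Lambda_p)\Phi .$$
As in [7], dilating $\mathcal D$ to an isometry exhibits $g(p)$ as a conditional entropy of a state that is affine in $p$. Hence $g$ is concave. We have $g(0)=\Delta$ because $\omega_0$ is a product state. We have $g(1)=-\Delta$ because the state of $BFE'$ after the first gate is pure.

The marginals of $\omega_p$ do not depend on $p$. By subadditivity, the second entropy in $g$ is therefore largest at $p=0$. For the first, $S(\omega_0)-S(\omega_p)$ equals the relative entropy $D(\omega_p\|\omega_0)$, which is $O(p^2)$ since $\omega_0$ has full rank. Thus $g(p)\ge\Delta-O(p^2)$.

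The concave function $g(p)-(1-2p)\Delta$ therefore vanishes at $0$ and $1$ and is positive for small $p>0$. So it is positive on all of $(0,1)$, and $g(\frac12)>0$. ∎

## V. Entanglement-assisted helper

When Helen shares a Bell state with Bob, the channel to Bob is the complement of a Pauli channel. The positivity we need is then Theorem 2 of Leung and Watrous [13]. We include a proof by the rank argument of [17], [18].

**Proof of Theorem 3(d).** Take $\kappa=\Phi^{EH}$. The complement of $\mathcal N_\kappa$ is given by (3) with $e=0$. It multiplies the Bloch components by $s_ys_z$, $s_zs_x$ and $s_xs_y$, so it is a Pauli channel $\rho\mapsto\sum_kp_k\sigma_k\rho\sigma_k$, with $k\in\{0,x,y,z\}$ and $\sigma_0=\mathbb 1$.

As $\alpha_y<\frac\pi2$, all three factors lie in $[0,1)$, and Eve's state always has rank two. It follows that at least three $p_k$ are nonzero. For if all the weight were on two indices $j\ne l$, an eigenvector of $\sigma_j\sigma_l$ would have a pure output.

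For the input $|0\rangle$, Bob's state $\tau_0$ on $BH$ has the same two nonzero eigenvalues as Eve's. For the input $\mathbb 1/2$, his state $\tau_1$ has the spectrum $(p_k)$ of the Choi state of Eve's channel. So its third largest eigenvalue $\lambda$ is positive.

Now mix these inputs with weights $1-\epsilon$ and $\epsilon$. By Weyl's inequalities, Eve's eigenvalues and Bob's two largest move by $O(\epsilon)$, while the third eigenvalue of $(1-\epsilon)\tau_0+\epsilon\tau_1$ lies in $[\lambda\epsilon,\epsilon]$. Hence
$$I_c\ge\lambda\,\epsilon\log\frac1\epsilon-O(\epsilon)>0 \tag{6}$$
for small $\epsilon>0$, and $Q_{EH}(U)>0$ by (1).

Finally, $W=U(\frac\pi2,\frac\pi2,\beta)$ is SWAP times a diagonal unitary. If Alice feeds it $|0\rangle$, it carries $E'$ to $B'$ unitarily. So $U\otimes W$ with helper state $\Phi^{EE'}$ simulates $\mathcal N_\kappa$, and $Q_{H\otimes}(U\otimes W)>0$. ∎

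In particular, $Q_{EH}(\mathrm{SWAP}^\gamma)>Q_{H\otimes}(\mathrm{SWAP}^\gamma)=0$ for all $\frac12\le\gamma<1$. The numerics in [9] detected this up to $\gamma\approx0.7662$.

**Remark 6.** As in [9], the comparison just made is with $Q_{H\otimes}$. For general isometries, teleportation [2] separates $Q_{EH}$ from $Q_H$ as well. Let $V$ map the $k$-th Bell state of $AE$ to $|k\rangle^B|k\rangle^F$. Bob receives only a measurement outcome, so $Q_H(V)=0$. With $\kappa=\Phi$ he recovers Alice's qubit, so $Q_{EH}(V)=1$.

## VI. Conclusion

The separation of $Q_H$ from $Q_{H\otimes}$ rests on Lemma 4 and on two Pauli calculations, (3) and (4). The same tools answer, for two qubits, the question in [9] of which gates have $Q_H=0$ (see the Appendix). The following questions are not settled here:

- If a two-qubit gate has $Q_H(U)>0$, is $Q_{H\otimes}(U\otimes U)$ already positive?
- Is there a two-qubit gate with $Q_{EH}(U)>Q_H(U)$?

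## Appendix: Two-qubit unitaries of zero capacity

It was suggested in [9] that $Q_H(\sqrt{\mathrm{SWAP}})=0$. The next theorem shows otherwise. For related positivity results, see [12] on bosonic beam splitters and [21] on their analogues in odd prime dimension. The vanishing of $Q_H$ below is due to [10, Remark 12].

**Theorem 7.** *Let $U$ be as in (2). If $\alpha_y=\frac\pi2$, then $Q_H(U)=Q_{EH}(U)=0$. If $\alpha_y<\frac\pi2$, then $Q_H(U)>0$.*

**Proof.** If $\alpha_y=\frac\pi2$, then $U$ is SWAP times a diagonal unitary. For any such gate and any helper state, the block channel measures $A^n$ in the computational basis and prepares a state for Bob. The final state of a code is then separable, and $\mathsf F\le1/d$.

Let $\alpha_y<\frac\pi2$. By Theorem 3(a) we may assume $U\in\mathfrak A$.

Suppose first that $U\neq\sqrt{\mathrm{SWAP}}$. By (5), the channel from Helen to Bob has positive coherent information when Alice inputs $|0\rangle$. So Helen can encode half of a Bell pair into the environments of $m$ gates in such a way that Bob decodes it with fidelity tending to $1$ as $m\to\infty$. She puts the other half into the environment of one further gate. This simulates a channel $\mathcal N_{\kappa_m}$ with $\kappa_m\to\Phi$. By (6) and continuity of entropy, its coherent information is positive for some finite $m$. Hence $Q_H(U)\ge\frac1{m+1}Q_{H\otimes}(U^{\otimes(m+1)})>0$.

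It remains to treat $\sqrt{\mathrm{SWAP}}$, which is $(\mathbb 1-i\,\mathrm{SWAP})/\sqrt2$ up to a phase. Take two copies, and put
$$|\eta\rangle^{EE'}=\frac{2|00\rangle+|11\rangle}{\sqrt5},\qquad |\psi\rangle^{AA'}=\frac{|00\rangle+i|11\rangle}{\sqrt2}.$$
With the outputs ordered as $BB'$, $FF'$, direct expansion gives
$$|10\rangle|\eta\rangle\mapsto\frac{e^{-i\pi/4}}{\sqrt2}\big(|10\rangle|\eta\rangle-i|\eta\rangle|10\rangle\big),$$
$$\begin{aligned}\sqrt{40}\,|\psi\rangle|\eta\rangle\mapsto{}&-4i|00\rangle|00\rangle+2|11\rangle|11\rangle+(1-2i)\big(|00\rangle|11\rangle-|11\rangle|00\rangle\big)\\&+(2-i)\big(|01\rangle|10\rangle+|10\rangle|01\rangle\big).\end{aligned}$$
Let Alice send the equal mixture of $|10\rangle$ and $|\psi\rangle$. In the basis $00,11,01,10$, the states of Bob and Eve are respectively
$$\frac1{80}\left[\begin{pmatrix}37&2\\2&13\end{pmatrix}\oplus\begin{pmatrix}5&0\\0&25\end{pmatrix}\right],\qquad \frac1{80}\left[\begin{pmatrix}37&14\\14&13\end{pmatrix}\oplus\begin{pmatrix}5&0\\0&25\end{pmatrix}\right].$$
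They differ only in the first block, whose eigenvalues are $(25\pm\sqrt{148})/80$ for Bob and $(25\pm\sqrt{340})/80$ for Eve. Bob's entropy is therefore strictly larger, and $Q_H(\sqrt{\mathrm{SWAP}})>0$. ∎
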